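# Efficiency Bounds for Impulse Responses in Sparse High-Dimensional Gaussian VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much precision a correctly specified sparse vector autoregression (VAR) can add to local projections. The model is a Gaussian VAR(1) with $T$ observations, $T^{\kappa}$ variables and at most $T^{a}$ nonzero coefficients per equation, where $0<a<1<\kappa$. The coefficient matrix has spectral norm at most $\rho<1$, and the innovation covariance has norm at most one. The shock is observed or recovered from a regression with polynomially fewer than $\sqrt T$ relevant controls. Its impact vector has length at most $B$ and need not be sparse. For each fixed horizon $h$, and away from boundary values of $(a,\kappa)$, we determine the minimax asymptotic standard deviation up to a term of order $Bh\rho^h$. Only $J=\lfloor 1/a\rfloor-1$ iterations of the VAR can be exploited uniformly. As $h$ grows, the shortest uniformly valid fixed-length interval becomes exactly $\rho^J$ times as long as the worst-case local projection interval, whereas in fixed dimension this ratio tends to zero. A desparsified local projection of a multi-step forecast attains the upper bound.

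## 1 Introduction

This paper asks whether a researcher who knows that a large system follows a sparse VAR should estimate impulse responses by iterating the VAR or by the local projections (LPs) of Jordà (2005). We answer with an efficiency bound that applies to all estimators, and with an estimator that combines the two methods.

In fixed dimension the comparison is well understood. The two methods have the same estimand (Plagborg-Møller and Wolf, 2021). If a stable VAR of known order is correct, its standard errors decay geometrically with the horizon, while those of LPs do not. The case for LPs therefore rests on doubts about the specification. Xu (2023) establishes their efficiency in autoregressions of infinite order, and Montiel Olea et al. (2024) show that short VAR intervals are fragile under local misspecification.

Adamek, Smeekes and Wilms (2024) recommend LPs in high dimensions for a different reason. An LP makes the response a single regression coefficient, to which the desparsified lasso applies if the LP is weakly sparse at each horizon. Cha (2024) and Gao, Liu and Peng (2026) develop high-dimensional LP inference further. Krampe, Paparoditis and Trenkler (2023) and Dettaa and Wang (2024) instead start from a sparse VAR, and point out that its LPs need not be sparse. These papers establish the validity of particular procedures. We know of no earlier result on how much of the classical advantage of the VAR is attainable.

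We show that at long horizons most of it can be lost, although the model is exactly right. Take a Gaussian VAR(1) with $s=T^a$ nonzero coefficients per equation and $N=T^\kappa$ variables, under the restrictions in the abstract. When the shock is weak, meaning that $B\to0$ after $T\to\infty$, the worst-case asymptotic variances at horizon $h$ are

$$
\underbrace{\rho^{2h}}_{\text{classical VAR}},\qquad
\underbrace{\sum_{i=\min(J,h)}^{H}\rho^{2i}}_{\text{best attainable}},\qquad
\underbrace{\sum_{i=0}^{h}\rho^{2i}}_{\text{classical LP}}.
$$

Here $J=\lfloor1/a\rfloor-1$. The upper limit $H$ equals $h$, unless both $s^{h+2}$ and $s^2N$ are of larger order than $T^2$, in which case $H=\infty$. The middle expression is a lower bound for every $B>0$, and it also becomes exact for fixed $B$ as $h\to\infty$.

There are thus up to three regimes. Up to horizon $J$, which is about $\log T/\log s$, the bound is that of the VAR. Beyond $J$, each further period costs as much as it does in an LP. At about twice that horizon, if the system is large enough, the controls also stop reducing the worst-case variance.

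The reason is that biases accumulate across equations while sampling errors average out. An $i$-step forecast can involve $s^i$ equations, with absolute weights summing to order $s^{i/2}$. Each equation can contribute a bias of order $s/T$, up to logarithms, even after desparsification. The total exceeds $T^{-1/2}$ once $s^{i+2}\gg T$. Our lower bound shows that no estimator avoids this. Its main step shows that many sparse equations can jointly imitate one dense equation. The dense equation can in turn conceal an effect of a lagged shock, so that a correct VAR(1) behaves like a locally misspecified one.

Several ingredients have precedents.

- Removing later innovations from the dependent variable of an LP is related to Lusompa (2023). Shrinking an LP towards a VAR is studied by Nemtyrev and Boldea (2026), and correcting iterated forecasts by direct regressions by Ben Taieb and Hyndman (2014).
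- Our telescoping correction resembles that of Kallus and Uehara (2020). Its weights satisfy the balance condition of Javanmard and Montanari (2014), and are computed by boosting in the spirit of Hébert-Johnson et al. (2018).
- The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Cai and Guo (2017) prove the lower bound for a single sparse regression, and Cai and Zhou (2012) exploit the accumulation of errors across the rows of a sparse matrix.

Section 2 presents the model, the estimator and its validity. Section 3 gives the efficiency bound, and Section 4 concludes. Assumptions and proofs are in Appendices A and B.

We write $\|\cdot\|_r$ for the $l_r$-norm, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|w\|_\Sigma^2=w'\Sigma w$. The standard normal distribution function is $\Phi$, and $\chi_\alpha=\Phi^{-1}(1-\alpha/2)$.

## 2 Local Projections in a Sparse VAR

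We observe $(z_t,x_t)$, $t=1,\dots,T$, from the stationary system

$$
z_t=Az_{t-1}+\eta_t,\qquad \eta_t=bv_t+\varepsilon_t,\qquad x_t=\gamma'z_{t-1}+v_t. \tag{2.1}
$$

Here $z_t\in\mathbb R^N$, and $v_t\sim N(0,1)$ and $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$ are independent of each other and over time. Put $\Omega=\operatorname{Var}(\eta_t)$ and $\Sigma=\operatorname{Var}(z_t)$. The response variable is $y_t=e_1'z_t$. Define

$$
\beta_i=(A^i)'e_1,\qquad \theta_k=A^kb,\qquad \phi_h=e_1'A^hb .
$$

Thus $\beta_i'z_t$ is the $i$-step forecast of $y$, and $\theta_k$ is the response of the whole system at horizon $k$. The parameter of interest is $\phi_h$.

**Example 1 (Observed shock).** If $x_t$ is an externally identified shock, then $\gamma=0$.

**Example 2 (Recursive identification).** Suppose that some slow variables are predetermined with respect to $x_t$. Date them so that their period-$t$ values belong to $z_{t-1}$. The last equation of (2.1) is then the nodewise regression of Adamek et al. (2024), and our assumptions refer to the re-dated vector.

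### 2.1 Estimation

Take any vectors $\hat\beta_0=e_1,\hat\beta_1,\dots,\hat\beta_j$ with $j\le h$, and put $d_i=A'\hat\beta_i-\hat\beta_{i+1}$. Since $\hat\beta_i'\theta_{h-i}=(\hat\beta_{i+1}+d_i)'\theta_{h-i-1}$,

$$
\phi_h=\hat\beta_j'\theta_{h-j}+\sum_{i<j}d_i'\theta_{h-1-i}. \tag{2.2}
$$

The first term is the coefficient in an LP of the forecast $\hat\beta_j'z_{t+h-j}$ on the shock. The sum corrects for errors in that forecast. We estimate both parts. The choice $j=0$ gives an LP, and $j=h$ gives a desparsified iterated VAR.

Let $s$ be a known bound on the number of nonzero entries in each row of $A$, and set

$$
\ell=\log T,\qquad n=\lfloor T/\ell^3\rfloor,\qquad M=\lceil\ell^2\rceil,\qquad\lambda=\ell/\sqrt n .
$$

We use $h+3+M$ training blocks of $n$ dates each, followed by a final block $I$ containing the remaining dates $t\le T-h$. A gap of $M+2h+2$ dates precedes each block. Then $|I|/T\to1$. Below, $\mathbb E_n$ is the average over the current training block.

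**Step 1 (one block).** Regress each coordinate of $z_t$, and $x_t$, on $z_{t-1}$ by minimizing the mean squared residual plus $2\lambda\|\cdot\|_1$. This gives $\hat A$, $\hat\gamma$ and $\hat v_t=x_t-\hat\gamma'z_{t-1}$.

**Step 2 ($h+1$ blocks).** For $i=0,\dots,h$, on a new block each time, choose

$$
\hat\beta_{i+1}\in\arg\min_\beta\ \mathbb E_n(\hat\beta_i'z_t-\beta'z_{t-1})^2+2\lambda\|\beta-\hat A'\hat\beta_i\|_1 .
$$

Put $S_i=s\|\hat\beta_i\|_1$. Let $j$ be the first $i<h$ with $S_i>\sqrt T/\ell^9$, and let $j=h$ if there is none. If $\max_{i\le h}S_i\le T/\ell^9$, put $(\hat c,\hat H)=(\hat\beta_{h+1},h)$. Otherwise put $(\hat c,\hat H)=(0,\infty)$. Define

$$
Y_t=\hat\beta_j'z_{t+h-j}-\hat c'z_{t-1}.
$$

**Step 3 (one block).** Compute $\hat\tau^2=\mathbb E_n\hat v_t^2$ and $\tilde\phi=\mathbb E_n\hat v_tY_t/\hat\tau^2$.

**Step 4 ($M$ blocks).** Let $\mathcal S_\chi$ denote coordinatewise soft thresholding at level $\chi$. For a scalar series $\zeta_t$, start from $m^{(0)}=0$ and iterate, on a new block each time,

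$$
m^{(k+1)}=m^{(k)}+\ell^{-1/2}\,\mathcal S_{(2k+1)\lambda}\Big(\mathbb E_n\,z_{t-1}(\zeta_t-z_{t-1}'m^{(k)})\Big),\qquad k=0,\dots,M-1. \tag{2.3}
$$

Call the output $\hat m$ when $\zeta_t=Y_t-\tilde\phi\hat v_t$. For $i<j$, call it $\hat m_i$ when $\zeta_t=\hat v_{t-h+i}/\hat\tau^2$. These recursions share the same blocks.

**Step 5.** The estimator is $\hat\phi_h=|I|^{-1}\sum_{t\in I}q_t$, where

$$
q_t=\tilde\phi+\frac{\hat v_t\,(Y_t-\tilde\phi\hat v_t-\hat m'z_{t-1})}{\hat\tau^2}
+\sum_{i<j}(\hat m_i'z_{t-1})(\hat\beta_i'z_t-\hat\beta_{i+1}'z_{t-1}). \tag{2.4}
$$

Only lasso problems and averages are needed. The logarithmic tuning sequences are chosen to keep the proofs short, and are not recommendations for small samples.

### 2.2 Inference

Assumption A.1 defines the class of laws $\mathcal P_T$. It requires $\|A^k\|\le K\rho^k$, $\|\Omega\|\le1$, $\|b\|\le B$, a lower bound $c_0$ on the eigenvalues of $\Sigma$, and sparsity of $\gamma$ and of the rows of $A$. It allows higher-order VARs in companion form. No sparsity is imposed on $b$, $\Omega$, $\Sigma^{-1}$ or the LP coefficients. Assumption A.2 requires polynomial growth of $N$. It also requires that $s$ be polynomially smaller than $T$, and $\|\gamma\|_0$ polynomially smaller than $\sqrt T$.

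Let $\hat\sigma_h^2$ be the larger of $\ell^{-2}$ and the Newey–West long-run variance estimate for $(q_t)_{t\in I}$, with bandwidth $Q_T=\lceil T^{1/4}\rceil$.

**Theorem 1.** *Let Assumptions A.1 and A.2 hold, and fix $h$. The following hold uniformly over $\mathcal P_T$.*

*(a) For every $\chi>0$,*

$$
\mathbb P\big(\sqrt T|\hat\phi_h-\phi_h|\le\chi\hat\sigma_h\big)\ge2\Phi(\chi)-1-o(1).
$$

*Along any sequence of laws for which $\hat\sigma_h$ is bounded away from zero with probability tending to one, $\sqrt T(\hat\phi_h-\phi_h)/\hat\sigma_h\to N(0,1)$ in distribution.*

*(b) For a constant $C_0$ depending only on $(K,\rho,c_0)$,*

$$
\hat\sigma_h\le\Big(\sum_{i=j}^{\hat H}\beta_i'\Omega\beta_i-\phi_h^2\Big)^{1/2}+C_0Bh\rho^h+o_p(1).
$$

*Both statements remain true if $j$ is set to zero.*

For comparison, the asymptotic variances of the two classical estimators in fixed dimension are

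$$
\sigma^2_{\rm LP}=\sum_{i=0}^h\beta_i'\Omega\beta_i-\phi_h^2,\qquad
\sigma^2_{\rm VAR}=\operatorname{Var}\Big(v_t\beta_h'\varepsilon_t+\sum_{i<h}(\beta_i'\eta_t)(\theta_{h-1-i}'\Sigma^{-1}z_{t-1})\Big). \tag{2.5}
$$

We use (2.5) to define these benchmarks in any dimension. Each iteration of the VAR removes one leading term from the LP variance. The next section shows that, in the worst case, no method removes more of them than ours.

## 3 The Efficiency Bound

Fix $\alpha\in(0,1)$. We measure attainable precision by

$$
\sigma_T^*(h)=\inf\Big\{\sigma:\ \inf_{\mathbb P\in\mathcal P_T}\mathbb P\big(\sqrt T|\check\phi-\phi_h|\le\chi_\alpha\sigma\big)\ge1-\alpha\ \text{ for some estimator }\check\phi\Big\}.
$$

This is the standard deviation implied by the shortest uniformly valid interval of fixed length. The estimator $\check\phi$ is unrestricted.

Assumption A.3 sets $K=1$, $s=T^{a+o(1)}$ and $N=T^{\kappa+o(1)}$ with $0<a<1<\kappa$, and excludes boundary exponents. Define

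$$
J=\lfloor1/a\rfloor-1,\qquad
H=\begin{cases}h,&\min\{a(h+2),\ \kappa+2a\}<2,\\ \infty,&\text{otherwise,}\end{cases}\qquad
V_h=\sum_{i=\min(J,h)}^{H}\rho^{2i}.
$$

**Theorem 2.** *Under Assumptions A.1–A.3, for every fixed $h$,*

$$
\sqrt{V_h}\ \le\ \liminf_{T\to\infty}\sigma_T^*(h)\ \le\ \limsup_{T\to\infty}\sigma_T^*(h)\ \le\ \sqrt{V_h}+C_0Bh\rho^h .
$$

*The upper bound is achieved by $\hat\phi_h$. The lower bound uses only laws with $\gamma=0$ and $\Sigma_\varepsilon$ proportional to the identity. With $H$ replaced by $h$, it remains valid if each column of $A$ must also have at most $s$ nonzero entries.*

The two bounds meet as $B\to0$ for every $h$, and as $h\to\infty$ for every $B$. In both cases $T\to\infty$ first.

**Corollary 1.** *Let Assumptions A.1–A.3 hold.*

*(a) Let $h>J$. For any estimator $\check\phi$, the interval $\check\phi\pm\chi_\alpha\sigma_{\rm VAR}/\sqrt T$ has limiting worst-case coverage at most*

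$$
2\Phi\Big(\chi_\alpha\,\frac{\rho^h+hB\rho^{h-1}/\sqrt{c_0}}{\sqrt{V_h}}\Big)-1 .
$$

*This tends to zero as $h\to\infty$. For sufficiently small $B$, it is below $1-\alpha$ already at $h=J+1$.*

*(b) As $T\to\infty$ and then $h\to\infty$, the lower and upper limits of $\sigma_T^*(h)/\sup_{\mathcal P_T}\sigma_{\rm LP}$ both equal $\rho^J$.*

*(c) If $H=\infty$ and $\rho^{2J}+\rho^{2h+2}>1$, no interval $\check\phi\pm\chi_\alpha\sigma_{\rm LP}/\sqrt T$ has uniform asymptotic coverage $1-\alpha$.*

By (a), no bias correction can restore the delta-method interval over this class at long horizons. By (b), the long-horizon minimax gain over the LP is the factor $\rho^J$. This is close to one when $\rho$ is, and equals one when $a>1/2$. By (c), even the classical LP variance can be out of reach when only the VAR is sparse.

Table 1 evaluates the formulas in an example.

| Horizon $h$ | 1 | 2 | 3 | 6 | 12 | $\infty$ |
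|---|---|---|---|---|---|---|
| Classical VAR | 0.95 | 0.90 | 0.86 | 0.74 | 0.54 | 0 |
| Best attainable, $\sqrt{V_h}$ | 0.95 | 0.90 | 1.24 | 1.83 | 2.38 | 2.89 |
| Classical LP | 1.38 | 1.65 | 1.86 | 2.29 | 2.75 | 3.20 |

*Table 1: Worst-case asymptotic standard deviations as $B\to0$, for $\rho=0.95$, $a=0.3$ and $\kappa=1.2$, so that $J=2$ and $H=h$.*

Theorem 2 concerns the worst case. The stopping rule in Step 2 uses the estimated norms $\|\hat\beta_i\|_1$. When these stay small, the procedure iterates beyond $J$ and remains valid by Theorem 1. The lower bound also uses a shock that has small effects on many variables. It does not apply to classes that require a sparse impact vector, as Krampe et al. (2023) do for inference.

## 4 Conclusion

In a sparse Gaussian VAR with polynomially more variables than observations, knowing the model does not deliver the classical VAR precision at all horizons. About $\log T/\log s$ iterations can be used uniformly, and the remaining periods carry the variance of a local projection. Dimension thus gives an efficiency argument for LPs that needs no misspecification. We have not determined the exact constant when both $B$ and $h\geq 1$ are fixed. Boundary exponents and horizons that grow with $T$ are also not covered.

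## References

Adamek, R., S. Smeekes and I. Wilms (2024). Local projection inference in high dimensions. *Econometrics Journal* 27. arXiv:2209.03218.

Ben Taieb, S. and R. J. Hyndman (2014). Boosting multi-step autoregressive forecasts. *Proceedings of ICML*.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cai, T. T. and H. H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Cha, J. (2024). Local projections inference with high-dimensional covariates without exact sparsity. arXiv:2402.07743.

Dettaa, E. and E. Wang (2024). Sparse VARs do not imply sparse local projections: robust inference for high-dimensional Granger causality. arXiv:2410.04330.

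Gao, J., F. Liu and B. Peng (2026). Inference for high-dimensional local projection. arXiv:2602.10415.

Hébert-Johnson, Ú., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proceedings of ICML*.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15.

Jordà, Ò. (2005). Estimation and inference of impulse responses by local projections. *American Economic Review* 95.

Kallus, N. and M. Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research* 21.

Krampe, J., E. Paparoditis and C. Trenkler (2023). Structural inference in sparse high-dimensional vector autoregressions. *Journal of Econometrics* 234.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

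Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40.

Lusompa, A. (2023). Local projections, autocorrelation, and efficiency. *Quantitative Economics* 14.

Montiel Olea, J. L., M. Plagborg-Møller, E. Qian and C. K. Wolf (2024). Double robustness of local projections and some unpleasant VARithmetic. arXiv:2405.09509.

Nemtyrev, A. and O. Boldea (2026). Targeted local projections. arXiv:2603.00248.

Plagborg-Møller, M. and C. K. Wolf (2021). Local projections and VARs estimate the same impulse responses. *Econometrica* 89.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Xu, K.-L. (2023). Local projection based inference under general conditions. Working paper, Indiana University.

## Appendix A: Assumptions

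**Assumption A.1.** Fix $\rho,c_0\in(0,1)$, $B\in(0,1]$ and $K\ge1$. The class $\mathcal P_T$ consists of the stationary Gaussian laws (2.1) such that:

- (a) $\|A^k\|\le K\rho^k$ for all $k\ge0$;
- (b) $\|\Omega\|\le1$, $\|b\|\le B$, and the smallest eigenvalue of $\Sigma$ is at least $c_0$;
- (c) each row of $A$ has at most $s$ nonzero entries, and $\gamma$ has at most $s_0$.

**Assumption A.2.** For some constants $c,C>0$, we have $N\le T^C$, $1\le s\le T^{1-c}$ and $1\le s_0\le T^{1/2-c}$.

**Assumption A.3.** $K=1$, $\log s/\log T\to a\in(0,1)$ and $\log N/\log T\to\kappa\in(1,\infty)$. Moreover, $2/a$ is not an integer and $\kappa+2a\ne2$.

## Appendix B: Proofs

Constants $c,C>0$ may change from line to line. They may depend on $h$ and on the constants in the assumptions. We write w.h.p. for "with probability tending to one". In Section B.1, all statements are uniform over $\mathcal P_T$.

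### B.1 Validity of the estimator

*Independence of the blocks.* A summand dated $t$ uses only observations dated $t-h-1$ to $t+h$. The mutual information between the history up to date $t$ and $z_{t+M}$ is

$$
-\tfrac12\log\det\big(I_N-\Sigma^{-1/2}A^M\Sigma (A^M)'\Sigma^{-1/2}\big)\le CN\rho^{2M}.
$$

By the Markov property and Pinsker's inequality, the joint law of the data used by the blocks is within $CM\sqrt N\rho^M=o(1)$, in total variation, of the product of its marginals. We therefore treat the blocks as independent. In all expectations below, coefficients estimated on earlier blocks are held fixed.

*Filters.* Write $(v_t,\varepsilon_t)$ as a linear function of an i.i.d. standard normal vector $\xi_t$. A *filter* is a scalar process $f_t=\sum_{k\in\mathbb Z}a_k'\xi_{t-k}$, with norm $\|f\|_*=\sum_k\|a_k\|$. Assumption A.1 gives $\|w'z\|_*\le C\|w\|$ and $\|\Sigma\|\le C$. The covariance matrix of any stretch of a filter has spectral norm at most $\|f\|_*^2$. By Isserlis' formula,

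$$
\operatorname{sd}\Big(|I|^{-1/2}\sum_{t\in I}f_tg_t\Big)\le\sqrt2\,\|f\|_*\|g\|_* . \tag{B.1}
$$

**Lemma B.1.** *(a) If $\|f\|_*,\|g\|_*\le C$ and $0<\chi\le1$, then $\mathbb P(|\mathbb E_nf_tg_t-\mathbb Ef_tg_t|>\chi)\le4e^{-cn\chi^2}$.*

*(b) On a given block, w.h.p., $\mathbb E_n(d'z_{t-1})^2\ge(c_0/2)\|d\|^2-C\lambda^2\|d\|_1^2$ for all $d$.*

**Proof.** (a) Write $4fg=(f+g)^2-(f-g)^2$. Each sum of squares is a combination of $n$ independent chi-square variables with bounded weights, so Bernstein's inequality applies.

(b) We follow Loh and Wainwright (2012). Put $k=\lfloor\lambda^{-2}\rfloor$ and $\hat\Sigma=\mathbb E_nz_{t-1}z_{t-1}'$. Take a $1/4$-net of the unit sphere on each support of size $\min(2k,N)$. Together these nets have at most $(9N)^{2k}=e^{O(n/\ell)}$ points. By (a), w.h.p. every principal submatrix of $\hat\Sigma-\Sigma$ of order at most $2k$ has norm at most $c_0/4$.

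Split $d$ into groups of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the pieces sum to at most $\|d\|+\|d\|_1/\sqrt k$. Hence $|d'(\hat\Sigma-\Sigma)d|\le(c_0/2)(\|d\|^2+\|d\|_1^2/k)$. $\square$

At $\chi=\lambda/2$, the bound in (a) is $4e^{-c\ell^2}$. It therefore survives union bounds over polynomially many events.

**Lemma B.2.** *Put $\delta=\hat\gamma-\gamma$. The following hold w.h.p.*

*(a) Each row of $\hat A-A$ has $l_1$-norm at most $Cs\lambda$. Also $\|\delta\|_1\le Cs_0\lambda$ and $\|\delta\|^2\le Cs_0\lambda^2$.*

*(b) For each $i\le h$ such that $S_0,\dots,S_i\le T/\ell^9$,*

$$
\|d_i\|_1\le CS_i\lambda,\qquad\|d_i\|^2\le CS_i\lambda^2,\qquad\|\hat\beta_{i+1}-\beta_{i+1}\|\le C\ell^{-2}.
$$

**Proof.** Consider a regression with true coefficient $\beta^*$, penalty centred at $\beta^\circ$, and estimation error $d=\beta^*-\hat\beta$. Suppose that the sample cross moments of the noise with $z_{t-1}$ are at most $\lambda/2$ in absolute value. Comparing objective values gives

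$$
\mathbb E_n(d'z_{t-1})^2\le\lambda\|d\|_1+2\lambda\big(\|\beta^*-\beta^\circ\|_1-\|\hat\beta-\beta^\circ\|_1\big). \tag{B.2}
$$

(a) Lemma B.1(a) gives the noise bound in all $N+1$ regressions. Here $\beta^\circ=0$. If $\beta^*$ has support $\mathcal A$ of size at most $s$, the right side of (B.2) is at most $3\lambda\|d_{\mathcal A}\|_1-\lambda\|d_{\mathcal A^c}\|_1$. Thus $\|d\|_1\le4\sqrt s\|d\|$. Since $s\lambda^2\to0$, Lemma B.1(b) gives $\|d\|\le C\sqrt s\lambda$. The same argument applies with $s_0$.

(b) We use induction on $i$. Here $\beta^*=A'\hat\beta_i$ and the noise is $\hat\beta_i'\eta_t$. The induction hypothesis bounds $\|\hat\beta_i\|$, so the noise bound holds w.h.p. By (a),

$$
R:=\|\beta^*-\beta^\circ\|_1=\|(A-\hat A)'\hat\beta_i\|_1\le CS_i\lambda .
$$

The right side of (B.2) is at most $4\lambda R-\lambda\|d_i\|_1$, so $\|d_i\|_1\le4R$. Lemma B.1(b) gives $\|d_i\|^2\le C(\lambda R+\lambda^2R^2)\le CS_i\lambda^2$, because $S_i\lambda^2\le C\ell^{-4}$. Finally, $\hat\beta_{i+1}-\beta_{i+1}=A'(\hat\beta_i-\beta_i)-d_i$. $\square$

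**Lemma B.3.** *Let $\zeta$ be a filter with $\|\zeta\|_*\le C$ whose coefficients are fixed before Step 4. Put $m^*=\Sigma^{-1}\mathbb Ez_{t-1}\zeta_t$. Then, w.h.p., the output of (2.3) satisfies*

$$
\|\Sigma(m^*-m^{(M)})\|_\infty\le(2M+1)\lambda,\qquad\|m^*-m^{(M)}\|_\Sigma\le\|m^*\|_\Sigma .
$$

**Proof.** Put $g_k=\Sigma(m^*-m^{(k)})$, and let $p_k$ be the thresholded vector in (2.3). Suppose that $\|m^*-m^{(k)}\|_\Sigma\le\|m^*\|_\Sigma$, as holds for $k=0$. Then $\|m^{(k)}\|\le C$. By Lemma B.1(a), the sample moment in (2.3) is within $\lambda$ of $g_k$ in every coordinate, except with probability $4Ne^{-c\ell^2}$.

On this event, each nonzero coordinate of $p_k$ has the same sign as that of $g_k$. Moreover,

$$
|p_k|\le|\mathcal S_{2k\lambda}(g_k)|\ \text{ coordinatewise},\qquad\|g_k-p_k\|_\infty\le(2k+2)\lambda .
$$

In particular $g_k'p_k\ge\|p_k\|^2$. For large $T$ we have $\ell^{-1/2}\|\Sigma\|\le1$. The step therefore changes $\|m^*-m^{(k)}\|_\Sigma^2$ by $-2\ell^{-1/2}g_k'p_k+\ell^{-1}p_k'\Sigma p_k\le0$. This proves the second claim by induction.

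Next, $\|\mathcal S_\chi(g)\|$ is the Euclidean distance from $g$ to the cube $[-\chi,\chi]^N$. Since $g_{k+1}=(g_k-p_k)+(I_N-\ell^{-1/2}\Sigma)p_k$,

$$
\|\mathcal S_{2(k+1)\lambda}(g_{k+1})\|\le(1-c_0\ell^{-1/2})\,\|\mathcal S_{2k\lambda}(g_k)\| .
$$

Thus $\|\mathcal S_{2M\lambda}(g_M)\|\le Ce^{-c_0\ell^{3/2}}\le\lambda$, which is the first claim. $\square$

**Proof of Theorem 1.** Put $\psi=\mathbb Ev_tY_t=\hat\beta_j'\theta_{h-j}$, and recall that $\hat v_t=v_t-\delta'z_{t-1}$. Since $s_0\lambda\to0$, Lemmas B.1 and B.2 give, w.h.p.,

$$
\hat\tau^2=1+O(\lambda),\qquad\tilde\phi=\psi+O(\sqrt{s_0}\lambda).
$$

We condition on training data for which these bounds and Lemmas B.2 and B.3 hold. The only property of $j$ that we use is $S_i\le\sqrt T/\ell^9$ for $i<j$, which is vacuous when $j=0$.

*Bias.* Let $F_t=Y_t-\tilde\phi\hat v_t-\hat m'z_{t-1}$. Then $\mathbb E\hat v_tF_t=\psi-\tilde\phi-\delta'\mathbb Ez_{t-1}F_t$. By Lemma B.3, the last term is $O(s_0M\lambda^2)$. Hence

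$$
\tilde\phi+\mathbb E\hat v_tF_t/\hat\tau^2=\psi+O(s_0M\lambda^2).
$$

For $i<j$, we have $\hat\beta_i'z_t-\hat\beta_{i+1}'z_{t-1}=d_i'z_{t-1}+\hat\beta_i'\eta_t$. The $i$th correction in (2.4) thus has mean $d_i'\Sigma\hat m_i$. Since $\mathbb Ez_{t-1}v_{t-h+i}=\theta_{h-1-i}$, the corresponding vector $m_i^*$ in Lemma B.3 satisfies

$$
\|\Sigma m_i^*-\theta_{h-1-i}\|\le C\sqrt{s_0}\lambda . \tag{B.3}
$$

It follows that

$$
|d_i'\Sigma\hat m_i-d_i'\theta_{h-1-i}|\le CM\lambda\|d_i\|_1+C\sqrt{s_0}\lambda\|d_i\|\le C(S_i+s_0)M\lambda^2 .
$$

Now use (2.2) and $M\lambda^2=O(\ell^7/T)$ to obtain

$$
\sqrt T\,|\mathbb Eq_t-\phi_h|=O(\ell^{-2}). \tag{B.4}
$$

*Variance.* Let $\sigma_T$ be the standard deviation of $|I|^{-1/2}\sum_{t\in I}q_t$. By (B.1), it changes by $o(1)$ if we replace $q_t$ by

$$
v_tF_t^\circ+\sum_{i<j}(\hat m_i'z_{t-1})(\beta_i'\eta_t),\qquad F_t^\circ=Y_t-\psi v_t-\hat m'z_{t-1}.
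$$

Each term in the sum over $i$ is a martingale difference. By Lemma B.3 and (B.3), its standard deviation is at most

$$
2\|m_i^*\|_\Sigma\|\beta_i\|\le2K^2B\rho^{h-1}/\sqrt{c_0}+o(1). \tag{B.5}
$$

The projection of $Y_t$ on $z_{t-1}$ has coefficient $m^\circ=(A')^{h-j+1}\hat\beta_j-\hat c$. In Euclidean norm, this is $o(1)$ if $\hat H=h$, and $\beta_{h+1}+o(1)$ otherwise. Lemma B.3 applies to $\hat m$ with $m^*=m^\circ+\tilde\phi\delta$. Since $\|\beta_{h+1}\|_\Sigma^2=\sum_{i>h}\beta_i'\Omega\beta_i$, it gives

$$
\|m^\circ-\hat m\|_\Sigma^2\le\sum_{i=h+1}^{\hat H}\beta_i'\Omega\beta_i+o(1). \tag{B.6}
$$

Split $F_t^\circ$ into $(m^\circ-\hat m)'z_{t-1}$ and the innovations dated $t$ to $t+h-j$. This yields

$$
\operatorname{Var}(F_t^\circ)\le\sum_{i=j}^{\hat H}\beta_i'\Omega\beta_i-\phi_h^2+o(1).
$$

The Gaussian variables $v_t$ and $F_t^\circ$ are uncorrelated, so $v_tF_t^\circ$ has the same variance as $F_t^\circ$. Its autocovariance at lag $k\ge1$ is $\mathbb E[v_{t+k}F_t^\circ]\,\mathbb E[v_tF_{t+k}^\circ]$. This vanishes for $k>h-j$. Otherwise it equals

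$$
(\phi_{h-k}+o(1))\,(m^\circ-\hat m)'\theta_{k-1}.
$$

By (B.6), its absolute value is at most $K^3B^2\rho^{2h}/\sqrt{c_0(1-\rho^2)}+o(1)$. There are at most $h$ such lags and at most $h$ terms (B.5). The triangle inequality gives the bound in (b) for $\sigma_T$, with $C_0$ depending only on $(K,\rho,c_0)$.

*The variance estimator.* All filters in (2.4) have coefficients bounded by $C\rho^{|k|}$. The autocovariances of $q_t$ therefore decay geometrically, and the Bartlett weights cause an error $O(1/Q_T)$.

Truncating the filters at $|k|\le M$ changes $q_t$ by $O(\rho^M)$ in $L^4$ and makes it $2M$-dependent. Hence each sample autocovariance of order below $Q_T$ has mean absolute error $O(\sqrt{Q_T/T})$. The Newey–West estimate thus equals $\sigma_T^2+O_p(T^{-1/8})$, and

$$
\hat\sigma_h/\max(\sigma_T,\ell^{-1})\to1\quad\text{in probability}. \tag{B.7}
$$

This proves (b).

*Normality.* The sum $\sum_{t\in I}(q_t-\mathbb Eq_t)$ is a centred Gaussian quadratic form. It involves a bounded number of products of filters with bounded norms. It is therefore a combination of independent centred chi-square variables with bounded weights. If $\sigma_T\ge\ell^{-2}$, the Berry–Esseen theorem gives a normal approximation with error $O(\ell^2/\sqrt T)$. If $\sigma_T<\ell^{-2}$, Chebyshev's inequality shows that the sum is $o_p(\sqrt T/\ell)$. Together with (B.4), (B.7) and $|I|/T\to1$, this proves (a). $\square$

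### B.2 The efficiency bound

Symbols introduced in this section are unrelated to those introduced in Section B.1. The first lemma replaces a dense matrix of rank one by a sparse random matrix. The data change only by noise whose law does not depend on the dense matrix.

**Lemma B.4.** *Fix $\epsilon>0$. Let $m,p\le T^C$ and $T^c\le s\le\min(p,T)$, and put $\iota=m^{-1/2}(1,\dots,1)'\in\mathbb R^m$. Suppose that $\tau>0$ satisfies*

$$
p\tau^2\le1,\qquad \frac{\tau p}{s\sqrt m}\le T^{-1/2-\epsilon}. \tag{B.8}
$$

*There is a random $m\times p$ matrix $G$ such that, for each $\pi\in\mathbb R^p$ with $\|\pi\|_\infty\le\tau$, some random matrix $\Delta$ with mean $\iota\pi'$ has the following properties, uniformly in $\pi$.*

*(a) W.h.p., each row of $\Delta$ has at most $s/2$ nonzero entries. So does each column if $m\le p$.*

*(b) $\|\Delta-\iota\pi'\|=o_p(1)$, and $\operatorname{Var}(\iota'\Delta w)=o(1/T)$ uniformly over $\|w\|\le1$.*

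*(c) Let $W$ be any matrix with $p$ columns, each of length at most $C\sqrt T$. Let $U$ have independent standard normal entries and be independent of $\Delta$ and $G$. The laws of $W\Delta'+U$ and $W(\iota\pi'+G)'+U$ are within $o(1)$ in total variation, uniformly in $W$.*

**Proof.** Fix an integer $L\geq 1$ with $mpT^{-\epsilon(2L+1)}\to0$, and put $q=s/(8p)$. Let $X_0$ equal $0$ with probability $1-q$, and equal each of $\pm1/L,\dots,\pm1$ with probability $q/(2L)$.

Let $\Lambda_k$, $|k|\le L$, be the Lagrange basis polynomials for the nodes $k/L$. Define $w_k(\mu)=\mathbb E\Lambda_k(X_0+\mu)$. These numbers sum to one, and $w_k(0)=\mathbb P(X_0=k/L)$. The polynomials are Lipschitz on $[-2,2]$. Hence there is $c_L\in(0,1)$ such that $|\mu|\le c_Lq$ implies $0\le w_k(\mu)\le q/L$ for all $k\ne0$.

For such $\mu$, the weights define a variable $X_\mu$ on the nodes, with $\mathbb P(X_\mu\ne0)\le2q$. Interpolation is exact for polynomials of degree at most $2L$, so

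$$
\mathbb EX_\mu^r=\mathbb E(X_0+\mu)^r,\qquad r=0,\dots,2L. \tag{B.9}
$$

Put $\vartheta=\tau/(c_Lq\sqrt m)$. By (B.8), $\vartheta\le CT^{-1/2-\epsilon}$. Let $G$ have independent entries distributed as $\vartheta X_0$. Let $\Delta$ have independent entries, those in column $l$ being distributed as $\vartheta X_{\mu_l}$ with $\mu_l=\pi_l/(\vartheta\sqrt m)$. Then $|\mu_l|\le c_Lq$ and $\mathbb E\Delta=\iota\pi'$.

(a) Each count is dominated by a binomial variable with mean $s/4$. It exceeds $s/2$ with probability at most $e^{-s/12}$. Take a union bound.

(b) The entries of $\Delta-\iota\pi'$ are independent, centred and bounded by $2\vartheta$, with variances at most $2q\vartheta^2$. This gives the variance claim. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$
\mathbb P(\|\Delta-\iota\pi'\|\ge\chi)\le(m+p)\exp\Big(-\frac{\chi^2/2}{2q\vartheta^2\max(m,p)+2\vartheta\chi/3}\Big).
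$$

Here $q\vartheta^2p\le CT^{-2\epsilon}$ and $q\vartheta^2m=8p\tau^2/(c_L^2s)\le C/s$. The bound therefore tends to zero for every $\chi>0$.

(c) Replace the entries of $\Delta$ by those of $\iota\pi'+G$ one at a time, conditioning on all other entries. At each step the two laws differ only along one direction. In that direction they are the Gaussian mixtures $N(\omega X_\mu,1)$ and $N(\omega(X_0+\mu),1)$, where $\omega\le C\vartheta\sqrt T\le CT^{-\epsilon}$.

For the standard normal density $\varphi$, the Taylor expansion of $\varphi(\cdot-y)$ to order $2L$ in $y$ has an $L^1$ remainder of at most $|y|^{2L+1}\|\varphi^{(2L+1)}\|_{L^1}/(2L+1)!$. The polynomial terms cancel by (B.9). Each replacement thus costs at most $CT^{-\epsilon(2L+1)}$ in total variation, and there are $mp$ replacements. $\square$

**Lemma B.5.** *Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$ with $p\to\infty$. Let $\mathcal D$ be an observation whose mutual information with $u$ is $\mathcal I(u;\mathcal D)=o(p)$. If $\tilde u$ is a conditionally independent copy of $u$ given $\mathcal D$, then $\mathbb E(u'\tilde u)^2\to0$.*

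**Proof.** Under the product of the marginal laws, $\sqrt p\,u'\tilde u$ is a standardized Rademacher sum, so $\mathbb E\exp\{p(u'\tilde u)^2/4\}\le\sqrt2$. For any two laws, $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Combining this with data processing gives

$$
\tfrac p4\,\mathbb E(u'\tilde u)^2\le\mathcal I(u;\tilde u)+1\le\mathcal I(u;\mathcal D)+1.\qquad\square
$$

**Proof of Theorem 2.**

*Upper bound.* Each row of $A$ has $l_1$-norm at most $\sqrt s$. As long as Lemma B.2(b) applies,

$$
\|\hat\beta_{i+1}\|_1\le(\sqrt s+Cs\lambda)\|\hat\beta_i\|_1\le C\sqrt s\,\|\hat\beta_i\|_1,\qquad\|\hat\beta_{i+1}\|_1\le C\sqrt N .
$$

Inductively, $S_i\le C\min(s^{1+i/2},s\sqrt N)$ whenever $S_0,\dots,S_{i-1}\le T/\ell^9$. Since $a(J+1)<1$, we get $j\ge\min(J,h)$ w.h.p. If $H=h$, we also get $\hat H=h$ w.h.p. Theorem 1(b) now gives $\hat\sigma_h\le\sqrt{V_h}+C_0Bh\rho^h+o_p(1)$, and Theorem 1(a) gives the upper bound.

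*Lower bound.* Put $j_0=\min(J,h)$. Case I proves the bound with $H$ replaced by $h$, including column sparsity. Case II proves the bound when $H=\infty$. Fix $\varrho\in(0,\rho)$, a small $\nu>0$, an integer $D\ge0$ and a small $\epsilon\in(0,\kappa-1)$. Put

$$
p=\lceil T^{1+\epsilon}\rceil,\qquad T_*=T+h+D+1 .
$$

We take $\gamma=0$ and $\Sigma_\varepsilon=I_N$, and rescale $z_t$ in Part 2. For each fixed vector $g=(g_{j_0},\dots,g_h)$, we construct a prior on $(A,b)$.

*Part 1: the system.* Let $\bar N=T$ in Case I and $\bar N=\lfloor N/(2h+2)\rfloor$ in Case II. Form disjoint layers of variables, numbered $0,\dots,h$. Layer $0$ consists of $y$, and the sizes are

$$
N_0=1,\qquad N_{i+1}=f_iN_i,\qquad f_i=\min(\lfloor s/2\rfloor,\lfloor\bar N/N_i\rfloor).
$$

Then $N_i\asymp\min(s^i,\bar N)$. For $i<h$, each variable in layer $i$ depends on the lags of its own group of $f_i$ variables in layer $i+1$. The groups are disjoint and the coefficients equal $\varrho/\sqrt{f_i}$. This block $A_i$ of $A$ has norm $\varrho$. It satisfies $\iota_i'A_i=\varrho\iota_{i+1}'$, where $\iota_i=N_i^{-1/2}(1,\dots,1)'$. The shock enters layer $h$ with impact vector $g_h\iota_h/\sqrt{T_*}$, and has no direct impact on the other layers.

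A *chain* is a sequence of further groups of $p$ variables. Each group after the first equals $\varrho$ times the lag of the preceding group, plus its own noise. Let $u_{j_0},\dots,u_h$ be independent and uniform on $\{\pm p^{-1/2}\}^p$.

- For $j_0\le i<h$, add a chain of $h-i$ groups. Its first group equals $\nu u_ix_t$ plus noise. The lag of its last group enters layer $i$ through a matrix $\Delta_i$. Put
$$\pi_i=\frac{g_i\,u_i}{\nu\varrho^{h-i-1}\sqrt{T_*}} .$$
- In Case II, add a chain of $D+1$ groups whose first group is pure noise. The lag of its last group enters layer $h$ through a matrix $\Delta_h$. Put $\pi_h=\varrho u_h$.

For large $T$ this uses at most $N$ variables. The remaining variables are white noise.

Given the $u_i$, draw the $\Delta_i$ independently from Lemma B.4, with means $\iota_i\pi_i'$. We check (B.8) for sufficiently small $\epsilon$.

- For $j_0\le i<h$, take $\tau=\ell/\sqrt{Tp}$, which eventually exceeds $\|\pi_i\|_\infty$. Here $i\ge J$ and $a(J+2)>1$, while $\bar N\ge T$ for large $T$. Hence $s\sqrt{N_i}\ge T^{1/2+2\epsilon}$, which gives (B.8).
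- For $i=h$ in Case II, take $\tau=p^{-1/2}$. Since $H=\infty$ and boundary values are excluded, $s\sqrt{N_h}\ge T^{1+2\epsilon}$. This again gives (B.8).

The values of $\tau$, and hence the laws of the matrices $G_i$ in Lemma B.4, do not depend on $g$ or on the $u_i$.

*Part 2: membership in the class, and the target.* By Lemma B.4(a), w.h.p. each row of $A$ has at most $s$ nonzero entries. In Case I we have $N_i\le T\le p$, so the same holds for the columns.

Consider the blocks $A_i$, the chain blocks $\varrho I_p$ and, in Case II, the block $\iota_h\pi_h'$. They occupy distinct block rows and distinct block columns, and each has norm $\varrho$. The rest of $A$ has norm $o_p(1)$, by Lemma B.4(b) and because $\|\pi_i\|\to0$ for $i<h$. Thus $\|A\|\le\rho$ w.h.p.

Eventually $\|b\|^2\le(h+1)\nu^2$. Multiplying $z_t$ by $\varsigma=(1+(h+1)\nu^2)^{-1/2}$ leaves $A$ unchanged, and ensures Assumption A.1(b) if $\nu$ is small. The rescaled law therefore belongs to $\mathcal P_T$ with prior probability tending to one.

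Before rescaling, chain $i<h$ contributes $\varrho^i\,\iota_i'\Delta_i\,(\nu\varrho^{h-i-1}u_i)$ to the response at horizon $h$. By Lemma B.4(b), this is $\varrho^ig_i/\sqrt{T_*}+o_p(T^{-1/2})$. The impact on layer $h$ contributes $\varrho^hg_h/\sqrt{T_*}$. In the rescaled system, therefore,

$$
\sqrt T\phi_h=\varsigma\sum_{i=j_0}^h\varrho^ig_i+o_p(1). \tag{B.10}
$$

Since $\varsigma$ is known, we analyse the data in their original scale.

*Part 3: reduction to dense regressions.* Give layer $i$ depth $i$, and give each group in a chain a depth one greater than that of the group or layer it enters. The shock enters only at depth $h$.

For each $t$, collect $x_t$ and, for every $d$, the variables of depth $d$ dated $t+h-d$. All parents of a variable lie in its own collection. Given $(A,b)$, the collections are therefore i.i.d. Apart from the unused white noise, the sample is contained in $T_*$ collections. We reveal all of them to the statistician.

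Subtract the known contributions of the blocks $A_i$. The data then consist of $x\in\mathbb R^{T_*}$, the chains, irrelevant noise, and the matrices

$$
R_i=W_i\Delta_i'+U_i\quad(j_0\le i<h),\qquad R_h=\frac{g_h}{\sqrt{T_*}}\,x\iota_h'+W_h\Delta_h'+U_h .
$$

Here $W_i$ contains the last group of chain $i$, the $U_i$ have independent standard normal entries, and the term in $W_h$ is absent in Case I.

Given the $u_i$, the law of $x$ and the chains does not involve the $\Delta_i$. W.h.p. all columns of the $W_i$ have length at most $C\sqrt T$. By Lemma B.4(c), we may replace each $\Delta_i$ by $\iota_i\pi_i'+G_i$, at a cost of $o(1)$ in total variation. The statistician can simulate $W_iG_i'$ without knowing $g$. Every estimator thus induces a randomized estimator in the model with $\Delta_i=\iota_i\pi_i'$.

In that model, $R_i$ consists of $r_i=R_i\iota_i$ and independent noise. Condition on $x$, with $\|x\|^2/T_*\to1$. Rotate the $T_*$ rows of all the data so that $x=(0,\dots,0,\|x\|)'$. The Gaussian noise is invariant under this rotation. Given $x$, the data for different $i$ are independent, so we treat them separately and drop the index $i$ where possible.

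*Part 4: the chains with $i<h$.* Here $W=\nu\varrho^{h-i-1}xu'+E$, where $E$ has independent $N(0,\omega^2)$ entries for a constant $\omega$. Consequently

$$
r=g_ix/\sqrt{T_*}+E\pi+e,\qquad e\sim N(0,I_{T_*}),\qquad T_*\|\pi\|^2=O(1).
$$

We show that deleting $E\pi$ changes the law of the data, averaged over $u$, by $o(1)$ in total variation.

In the last row, condition on everything except the last entry of $e$. The expected cost of deletion is at most $\omega\|\pi\|=o(1)$.

For the other rows, let $\mathcal D$ be the last row of the chain. It depends on $u$ only through a Gaussian mean of length $\nu\|x\|$ in the first group. Hence $\mathcal I(u;\mathcal D)\le\nu^2\|x\|^2/2=o(p)$. The first $T_*-1$ rows of the chain are independent of $(u,\mathcal D)$.

Let $\mathcal L_\pi$ be the likelihood ratio of the first $T_*-1$ rows of the chain and of $r$, relative to $\pi=0$. Let $\tilde\pi$ correspond to $\tilde u$. Gaussian integration gives, with $w\sim N(0,\omega^2I_p)$,

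$$
\mathbb E_0\mathcal L_\pi\mathcal L_{\tilde\pi}
=\big(\mathbb Ee^{(w'\pi)(w'\tilde\pi)}\big)^{T_*-1}
=\big\{(1-\omega^2\pi'\tilde\pi)^2-\omega^4\|\pi\|^4\big\}^{-(T_*-1)/2}.
$$

This equals $\exp\{T_*\omega^2\|\pi\|^2u'\tilde u+o(1)\}$. It is bounded, and it tends to one in probability by Lemma B.5. Its mean over conditionally independent $u,\tilde u$ given $\mathcal D$ is one plus the conditional chi-square divergence of the mixture from the law with $\pi=0$. That divergence therefore tends to zero in expectation, which proves the claim.

*Part 5: the chain entering layer $h$.* In Case II,

$$
r=g_hx/\sqrt{T_*}+W\pi+e,
$$

where $\|\pi\|=\varrho$ and $W$ has independent $N(0,\omega^2)$ entries, with $\omega^2=\sum_{k=0}^D\varrho^{2k}$. Let $\mathcal D$ now be the first $T_*-1$ rows of the chain and of $r$. Its law does not depend on $g$. Comparison with $\pi=0$ gives $\mathcal I(u;\mathcal D)\le T_*\omega^2\varrho^2/2=o(p)$.

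Given $u$, the last entry of $r$ has variance $1+\varrho^2\omega^2$. Its vector of correlations with the last row of $W$ is $ku$, where $k^2=\varrho^2\omega^2/(1+\varrho^2\omega^2)<1$. Let $\mathcal L_u$ be the likelihood ratio of this pair, relative to the independent pair with the same marginals. Mehler's expansion gives

$$
\mathbb E_0\mathcal L_u\mathcal L_{\tilde u}=\sum_{l\ge0}(k^2u'\tilde u)^l=\frac1{1-k^2u'\tilde u}.
$$

This is bounded and tends to one in probability by Lemma B.5. Given the last row of $W$, the earlier groups in that row carry no further information. As in Part 4, we may therefore replace the last entry of $r$ by an independent $N(g_h\|x\|/\sqrt{T_*},\,1+\varrho^2\omega^2)$ variable.

*Part 6: the limit experiment.* Replacing $\|x\|/\sqrt{T_*}$ by one in the remaining means costs a further $o(1)$ in total variation. For each fixed $g$, the data are thus within $o(1)$ of a randomization of independent variables

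$$
Z_i\sim N(g_i,\omega_i^2),\qquad i=j_0,\dots,h,
$$

and the randomization does not depend on $g$. All $\omega_i^2$ equal one, except that $\omega_h^2=\sum_{k=0}^{D+1}\varrho^{2k}$ in Case II. Put $V=\sum_{i=j_0}^h\varrho^{2i}\omega_i^2$. This equals $\sum_{i=j_0}^h\varrho^{2i}$ in Case I and $\sum_{i=j_0}^{h+D+1}\varrho^{2i}$ in Case II.

Take any sequence of estimators $\check\phi$ and any $\chi'>\chi>0$. By (B.10), there are randomized functions $\Psi_T$ of $Z$ such that, for every fixed $g$,

$$
\inf_{\mathcal P_T}\mathbb P\big(\sqrt T|\check\phi-\phi_h|\le\chi\big)\le\mathbb P_g\Big(\Big|\Psi_T-\sum_i\varrho^ig_i\Big|\le\chi'/\varsigma\Big)+o(1).
$$

Integrate over independent priors $g_i\sim N(0,\Lambda\omega_i^2)$, using dominated convergence. Given $Z$, the sum $\sum_i\varrho^ig_i$ is normal with variance $V\Lambda/(1+\Lambda)$. An interval of given length has the largest posterior probability when it is centred at the posterior mean. Therefore

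$$
\limsup_{T\to\infty}\ \inf_{\mathcal P_T}\mathbb P\big(\sqrt T|\check\phi-\phi_h|\le\chi\big)\le2\Phi\Big(\frac{\chi'}{\varsigma\sqrt{V\Lambda/(1+\Lambda)}}\Big)-1 .
$$

Let $\Lambda\to\infty$, $\chi'\downarrow\chi$, $\nu\downarrow0$, $\varrho\uparrow\rho$ and $D\to\infty$. Using Case I if $H=h$ and Case II otherwise, we obtain

$$
\limsup_{T\to\infty}\ \inf_{\mathcal P_T}\mathbb P\big(\sqrt T|\check\phi-\phi_h|\le\chi\big)\le2\Phi\big(\chi/\sqrt{V_h}\big)-1. \tag{B.11}
$$

The right side is below $1-\alpha$ whenever $\chi<\chi_\alpha\sqrt{V_h}$, which proves the lower bound. Case I did not use the value of $H$, so it also proves the statement on column sparsity. $\square$

**Proof of Corollary 1.** The triangle inequality in (2.5) gives $\sigma_{\rm VAR}\le\rho^h+hB\rho^{h-1}/\sqrt{c_0}$ on $\mathcal P_T$. Part (a) follows from (B.11) and $V_h\ge\rho^{2J}>\rho^{2h}$.

Next, $\sup_{\mathcal P_T}\sigma_{\rm LP}^2=(1-\rho^{2h+2})/(1-\rho^2)$, with the supremum attained at $A=\rho I_N$, $b=0$ and $\Omega=I_N$. As $h\to\infty$, we have $V_h\to\rho^{2J}/(1-\rho^2)$ and $h\rho^h\to0$. Theorem 2 then gives (b).

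Under the conditions of (c), $V_h=\rho^{2J}/(1-\rho^2)>\sup_{\mathcal P_T}\sigma_{\rm LP}^2$, and the claim follows from (B.11). $\square$
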